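\documentclass{sig-alternate-05-2015}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{cite}
\usepackage{enumitem}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tO}{\widetilde{O}}

\makeatletter
\def\@copyrightspace{\relax}
\makeatother

\begin{document}

\title{The Memory Cost of General Influence Functions\\ on Social Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberofauthors{1}
\maketitle

\newdef{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{abstract}
Stream Influence Maximization (SIM) asks for $k$ out of $n$ users whose joint audience in a sliding window maximizes a monotone submodular function $f$.
When $f$ is the cardinality function, near-linear memory gives a constant approximation.
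The known framework for general $f$ stores every influence set, which can take $n^2$ bits.
We determine how much of this memory is needed.
Suppose that each action lists its influencers, that $f$ is a value oracle with polynomially bounded integer values, and that the window size lies between $n^2$ and $\mathrm{poly}(n)$.
For every factor $\alpha$ between $\mathrm{polylog}(n)$ and $(n/k)^{1/5}/\mathrm{polylog}(n)$, the optimal memory of a randomized $\alpha$-approximation is
\[
\widetilde{\Theta}\Big(\frac{n^2}{k\,\alpha^4\min\{k,\alpha\}}\Big).
\]
The algorithm runs in polynomial time.
The lower bound is unconditional and holds for a matroid rank function that is known in advance.
It also shows that every constant approximation needs $\Omega(n^2/k)$ bits when $k=o(n)$.
For $k\geq n^{1/6}$, the best factor achievable in near-linear memory is $\widetilde{\Theta}((n/k)^{1/5})$.
\end{abstract}

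\section{Introduction}
\label{sec:introduction}

Influence Maximization~\cite{KKT} selects $k$ seed users who reach as much of a social network as possible.
Wang, Fan, Li and Tan~\cite{WFLT} moved the problem to streams of social actions.
In their \emph{Stream Influence Maximization} (SIM) query, the influence set $I_t(u)$ consists of the users who recently responded to $u$, and a seed set $S$ is worth $f(\bigcup_{u\in S}I_t(u))$.
A distinctive feature of SIM is that $f$ may be any monotone submodular function.
An advertiser can thus reward a diverse audience and not merely a large one.

Wang et al.\ answer SIM queries within a constant factor using logarithmically many checkpoints.
A checkpoint, however, is not small.
An action reveals only that some users influence one more user, while the algorithms inside a checkpoint consume whole sets.
The Set-Stream Mapping of~\cite{WFLT} closes this gap by maintaining all influence sets, up to $n^2$ pairs for $n$ users.
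For the cardinality function this can be avoided, as $\tO(n)$ bits suffice~\cite{BEM,MV,EMMZ}.
For general $f$, the only compact alternative we know of replaces $f$ by a simple surrogate~\cite{GHIM} and loses a factor of about $\sqrt n$.
We are not aware of any earlier lower bound that is superlinear in $n$.
It has therefore been unclear whether general SIM can be solved as a streaming problem at all, that is, without storing the influence graph.

In this paper, we show that for constant factors and constant $k$ it cannot, and we find the rate at which memory falls as the factor $\alpha$ grows.
For a single seed the answer is $n^2/\alpha^4$, up to logarithmic factors and for $\alpha$ up to about $n^{1/5}$.
Three powers of $\alpha$ come from submodularity, which limits how large sets of small value can overlap.
The fourth comes from time: it is enough to observe each user during random stretches of the stream.

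Our contributions are the following, where $\kappa=\min\{k,\alpha\}$ and the model is that of Section~\ref{sec:problem}.
\begin{itemize}
\item We design the \emph{probe oracle}, a polynomial-time checkpoint oracle that consumes actions directly. For all $k$ and $\alpha$, it gives an $\tO(\alpha)$-approximation for SIM in $\tO(n\alpha/\kappa+n^2/(k\kappa\alpha^4))$ bits. (Section~\ref{sec:probe})
\item We prove that $\widetilde\Omega(n^2/(k\kappa\alpha^4))$ bits are necessary for windows of size at least $n^2$, whenever this quantity exceeds $n\cdot\mathrm{polylog}(n)$. The bound allows unlimited computation. (Section~\ref{sec:lower})
\item The two bounds match for $\alpha$ from $\mathrm{polylog}(n)$ up to about $(n/k)^{1/5}$. For $k\geq n^{1/6}$, this range covers all memory sizes down to near-linear. For smaller $k$, near-linear memory gives the factor $\tO(n^{1/3}/k)$, and a gap to the lower bound remains. (Section~\ref{sec:tradeoff})
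\end{itemize}
These results are theoretical. The logarithmic factors of the algorithm are large and have not been optimized.

\section{Related work}
\label{sec:relatedwork}

Three lines of research are close to ours.

\subsection{Influence and Coverage on Streams}
With the cardinality function, SIM is maximum coverage in the edge-arrival model.
Bateni et al.~\cite{BEM} and McGregor and Vu~\cite{MV} obtain constant factors in memory near-linear in the number of sets, and Epasto et al.~\cite{EMMZ} treat sliding windows.
Indyk and Vakilian~\cite{IV} show that estimating the optimum of $m$ sets within a factor $\alpha$ takes $\widetilde\Theta(m/\alpha^2)$ bits.
These algorithms sample the audience, which does not preserve a general submodular function.
Peng~\cite{Peng} studies update time, and not memory, for influence maximization on changing graphs.

\subsection{Streaming Submodular Optimization}
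When each candidate arrives whole, one half of the optimum is achievable in small memory, up to an arbitrarily small loss~\cite{BMKK}, and this is optimal~\cite{FNSZ}.
Constant factors carry over to sliding windows~\cite{CNZ,ELVZ,WFLT} by variants of smooth histograms~\cite{BO}.
We use this reduction in Section~\ref{subsec:window}.
In these works the value of a candidate can be queried when it arrives.
In our setting, remembering the candidate is the difficulty.
Our use of a random sample to discard most candidates follows the sample-and-prune idea of Kumar et al.~\cite{KMVV}.

\subsection{Sketches of Submodular Functions}
Goemans et al.~\cite{GHIM} approximate any monotone submodular function within $O(\sqrt n\log n)$ by the square root of an additive function.
Balcan and Harvey~\cite{BH} construct matroids from expanders and show that no description of polynomial size beats $\widetilde\Omega(n^{1/3})$.
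These works compress the function, whereas we compress its arguments.
Our hard function is an instance of the Balcan--Harvey construction with exponentially many low-rank sets.
We analyze it with the conditional information method of Bar-Yossef et al.~\cite{BJKS} and the message compression of Harsha et al.~\cite{HJMR}.

\section{Problem Statement}
\label{sec:problem}

Let $U$ be a set of $n$ users.
An action of a user $v$ arrives together with the list of users who triggered it, directly or indirectly.
As in~\cite{WFLT}, the list may include $v$.
For each listed user $u$, the action yields the \emph{pair} $(u,v)$ with \emph{source} $u$ and \emph{target} $v$.
Pairs may repeat.
The window $W_t$ consists of the last $N$ actions.
The influence set $I_t(u)$ consists of the targets of the pairs with source $u$ in $W_t$, and $I_t(S)=\bigcup_{u\in S}I_t(u)$.

The influence function $f:2^U\to\{0,1,\ldots,\Phi\}$ is monotone and submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle.
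We write $f(X\mid R)=f(X\cup R)-f(R)$ and $\OPT_t=\max_{|S|\leq k}f(I_t(S))$.

\begin{definition}
For $\alpha\geq1$, a one-pass algorithm is an $\alpha$-approximation for SIM if, for every fixed stream and time $t$, it returns a set $S$ of at most $k$ users such that $f(I_t(S))\geq\OPT_t/\alpha$ with probability at least $2/3$.
\end{definition}

Memory is measured in bits, in the worst case, and the oracle is not charged.
Let $\lambda=\Theta(\log(nN\Phi))$ be a power of two, with a sufficiently large implied constant.
The notation $\tO$ hides powers of $\lambda$.
An event is \emph{almost certain} if it fails with probability $e^{-\Omega(\lambda)}$.
Polynomially many such events, in $n$ and $N$, may be assumed together.

\begin{table}[t]
\centering
\caption{Notation of Section~\ref{sec:probe}}
\label{tbl:symbol}
\begin{tabular}{|l|p{118pt}|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\\hline
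$\tau,m,\beta$ & the guess of Lemma~\ref{lm:witness}\\\hline
$D=m\beta\tau$ & estimate of the optimum\\\hline
$\Delta=D/(\alpha\lambda^{20})$ & value to be reached\\\hline
$\rho=\Delta/(k\tau)$ & value per seed, in units of $\tau$\\\hline
$b=\beta/\lambda^2$ & pairs needed by one test\\\hline
$g=b/\rho$ & equals $k\alpha\lambda^{18}/m$\\\hline
$p=\min\{1,\frac{\lambda}{\min\{m,\alpha\}}\}$ & sampling rate of users\\\hline
$j=s\min\{m,\alpha\}$ & list length, at most $\alpha$\\\hline
\end{tabular}
\end{table}

\section{The Probe Oracle}
\label{sec:probe}

We first treat an append-only stream of at most $nN$ pairs $(u_t,v_t)$, where $t$ now denotes the position of a pair.
We write $I(u)$ and $\OPT$ for the influence sets and the optimum at the end of this stream.
Fix $\alpha\geq1$ and a parameter $s\in[1,\alpha/\kappa]$.
The oracle stores a set $H$ of $\tO(n)$ pairs and answers by running the greedy algorithm~\cite{NWF} on $H$.
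Let $\OPT(H)$ be the optimum when only these pairs count.

Section~\ref{subsec:overview} explains the ideas, Section~\ref{subsec:framework} defines the oracle, and Section~\ref{subsec:analysis} analyzes it.
Section~\ref{subsec:window} returns to sliding windows.

\subsection{Overview}
\label{subsec:overview}

Suppose that $k$ random users do not form a good solution.
Then a typical user adds little to them, while an optimal user adds $\alpha$ times more.
A test that separates these two cases can discard half of the users, and it can be repeated $\log n$ times.
It remains to make the test cheap.

\begin{example}
Let $f$ be a matroid rank, and let typical users have rank below $\rho$ and an optimal user rank $\alpha\rho$.
Storing a basis of up to $\rho$ targets separates them.
But the stream of the optimal user contains about $\alpha$ disjoint intervals of rank $\rho$.
If each dyadic interval is observed with probability $\tO(1/\alpha)$, and we concede a logarithmic factor in the gap, one of them is noticed.
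The average memory per user drops to $\tO(\rho/\alpha)$.
\end{example}

For large $\rho$ we need a second idea.
We partition the audience into \emph{blocks}, each contained in the influence set of one user.
We observe a user only inside a few random \emph{blue} blocks, and we measure value relative to many random \emph{red} blocks.
The red blocks belong to few users, so they cannot absorb much of the optimum unless they already provide a good solution.
For a typical user, symmetry between the colors shows that the blue blocks retain only a small share of her value.

\subsection{The Framework}
\label{subsec:framework}

Let $S^{opt}$ be an optimal seed set and order $I(S^{opt})$ arbitrarily.
For $R\subseteq U$ and $v\in I(S^{opt})$, let $w_R(v)$ be the marginal value of $v$ given $R$ and the predecessors of $v$, and let $w=w_\emptyset$.
Submodularity gives $w_R\leq w$ and, for all $X\subseteq I(S^{opt})$,
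\begin{equation}
\label{eq:weights}
f(X\mid R)\geq\sum_{v\in X}w_R(v),\quad \sum_{v}\big(w(v)-w_R(v)\big)\leq f(R).
\end{equation}

\begin{lemma}
\label{lm:witness}
If $\OPT>0$, there are powers of two $\tau,m,\beta$ with $m\beta\tau\geq\OPT/\lambda^2$, a set $O\subseteq S^{opt}$ of $m$ users, and disjoint sets $B_o\subseteq I(o)$ for $o\in O$, each consisting of $\beta$ targets with $w(v)\geq4\tau$.
\end{lemma}
\begin{proof}
Targets with $w(v)\geq\OPT/(2n)$ carry half of $\OPT$ and fall into $O(\log n)$ ranges $[4\tau,8\tau)$.
Keep the heaviest range and assign each of its targets to one user of $S^{opt}$ who influences it.
Group these users by their numbers of targets into $O(\log n)$ ranges $[\beta,2\beta)$.
Keep the heaviest group and round down.
\end{proof}

The oracle runs one copy for each of the $O(\lambda^3)$ guesses $(\tau,m,\beta)$, with the parameters of Table~\ref{tbl:symbol}.
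Every copy puts the first pair of each target into $H$.
If $\rho<1$, it does nothing else.
From now on let $\rho\geq1$, so that $b$ is an integer and $b\geq g\geq\alpha\lambda^{18}$.
All random choices below are independent.

\noindent\textbf{Levels}:
Let $n_\ell=n/2^\ell$, and let $L$ be the least $\ell\geq0$ with $pn_\ell\leq k\alpha$.
Level $0$ receives all pairs.
A level $\ell<L$ may \emph{promote} a user, and her later pairs are then received by level $\ell+1$ as well.
The following objects are defined separately for each level $\ell$, from the pairs it receives.

\noindent\textbf{Panel}:
If $\ell<L$, the \emph{panel} $P$ contains each user with probability $\min\{1,k\lambda^3/n_\ell\}$.
At level $L$ it is empty.
Let $R_P(t)$ be the set of targets of pairs with source in $P$, up to and including position $t$.
For each such target, the first such pair is put into $H$.

\noindent\textbf{Blocks}:
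For $0\leq i\leq L-\ell$, the set $V_i$ contains each user with probability $p2^{-i}$.
The \emph{$i$-label} of $v$ is the source of the first pair $(z,v)$ with $z\in V_i$, and this pair is put into $H$.
The targets with a common $i$-label form a \emph{block} of class $i$.
Once the labels have been updated, the \emph{class} of an arriving pair is the largest $i$ for which its target has an $i$-label.
Its block is the block of that class containing its target.
A pair whose target has no label is \emph{fresh}.
Class $L-\ell$ is the \emph{top} class.

\noindent\textbf{Colors}:
Each class $i<L-\ell$ runs its own test.
Put $M=p2^{-i}n_\ell$ and $a=n/M$, and note that $M>k\alpha$.
The test specifies which class-$i$ pairs of a user $u$ are \emph{watched}, and a growing \emph{reference} set $R_u(t)$.

The guess is \emph{sparse} if $b\leq\lambda^2n/(k\alpha j)$.
Then all pairs are watched, $R_u(t)=R_P(t)$, and we set $\varepsilon=1$ and $y=b$.

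Otherwise the guess is \emph{dense}.
Let $\varepsilon$ be the least power of two with
\[
\varepsilon\geq\max\Big\{\frac{\lambda^2a}{bj},\frac1\rho\Big\},
\qquad\text{and let}\qquad y=\frac{\varepsilon k\alpha b}{\lambda^2M}.
\]
Since $a<n/(k\alpha)$, we have $\varepsilon\leq1$.
Each target gets a red mark with probability $1-e^{-j/a}$, and each block with probability $1-e^{-k\alpha/M}$.
Blue marks are drawn in the same way with both exponents multiplied by $\varepsilon$.
The \emph{list} of $u$ holds the distinct marked targets of her class-$i$ pairs so far.
A block is \emph{red for $u$} if it has a red mark or contains a red target of her list, and similarly for blue.
A pair of $u$ is watched if its block is blue for $u$ on arrival.
The reference $R_u(t)$ is the union of $R_P(t)$ and the current contents of the blocks that are red for $u$.

\noindent\textbf{Probes}:
For each user $u$ and each dyadic interval of positions, the test opens a \emph{probe} with probability
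$\pi=\min\{1,\lambda^{10}\varepsilon\rho/y\}$.
The probe starts with $Y=\emptyset$ and is erased when its interval ends.
On a watched pair $(u,v_t)$ with $f(v_t\mid R_u(t)\cup Y)\geq\tau$, it adds $v_t$ to $Y$ and adds this marginal value to a counter.
It \emph{fires} when the counter reaches $\theta=\lambda^7\varepsilon\rho\tau$.

A user is promoted when one of her probes fires or one of her lists \emph{overflows}, that is, exceeds $\lambda^5j$ entries.
Her tests at that level then stop.
Finally, a set $F$, common to all levels, contains each user with probability $p$.
All fresh pairs with source in $F$ are put into $H$.

We analyze the process as if every user were tested.
However, $H$ and the references of a user depend only on her own pairs and on the \emph{monitored} users, those in $F$ or in some $P$ or $V_i$.
Algorithm~\ref{alg:probe} therefore ignores everyone else.

\begin{algorithm}[t]
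\caption{\textsc{Probe Oracle Maintenance}}
\label{alg:probe}
\begin{algorithmic}[1]
\REQUIRE{an arriving pair $(u,v)$}
\STATE If $v$ is a new target, add $(u,v)$ to $H$;
\IF{$u$ is monitored}
\FORALL{levels $\ell$ that $u$ reached before this pair}
\STATE Update $R_P$, the labels of $v$, and $H$;
\IF{the pair is fresh}
\STATE If $u\in F$, add $(u,v)$ to $H$;
\ELSIF{its class is not top and $u$ is still tested at $\ell$}
\STATE Update the list and probes of $u$ in this class;
\STATE On an overflow or a firing, promote $u$;
\ENDIF
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
\label{subsec:analysis}

The stream of level $\ell$ is independent of the random choices of that level, and we condition on it.
Call the level \emph{small} if its stream has at most $n_\ell$ sources.
The next two facts are almost certain, the second by Chernoff bounds.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
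\item At most $\lambda2^i/p$ distinct sources reach any target before it has an $i$-label. Hence there are at most $\lambda n/p$ distinct fresh pairs, and at most $2\lambda an_\ell$ distinct pairs in each non-top class.
\item If the level is small, then at most $2k\lambda^3$ of its sources lie in $P$, and the top class has at most $\lambda k\alpha$ blocks. Every other class has at most $\lambda M$ blocks, and at most $\lambda^2k\alpha$ of them have a red mark.
\end{enumerate}

For a set $E$ of positions and a growing set $R(t)$, let $\load(E,R)$ be the maximum, over all sequences $t_1<t_2<\cdots$ in $E$, of
\[
\sum_h f\big(v_{t_h}\mid R(t_h)\cup\{v_{t_1},\ldots,v_{t_{h-1}}\}\big).
\]
The counter of a probe never exceeds the load of the watched pairs relative to $R_u$.
Also, $\load(E,\emptyset)$ is the value of the set of targets of $E$.

\begin{lemma}
\label{lm:packing}
Let $E_c$ be sets of positions. Suppose that each $R_c(t)$ contains $R(t)$ and every $v_{t'}$ with $t'\leq t$ and $t'\in\bigcup_{c'\neq c}E_{c'}$. Then
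$\sum_c\load(E_c,R_c)\leq\load(\bigcup_cE_c,R)$.
\end{lemma}
\begin{proof}
Choose a maximizing sequence for each $c$.
A position that lies in two of the sets contributes zero, and dropping it decreases no other term.
The sequences are now disjoint, and we merge them in order of position.
Each term of the merged sum is conditioned on a subset of what it was conditioned on before, so it does not decrease.
\end{proof}

We apply this lemma twice, once to users and once to colors.

\begin{lemma}
\label{lm:few}
The probability that $\OPT(H)<\Delta$, level $\ell$ is small, and level $\ell+1$ is not small is $O(\lambda^{-3})$.
\end{lemma}
\begin{proof}
Let level $\ell$ be small and fix labels that satisfy (F1).
For $Q\subseteq U$, let $G_u(Q)$ be the load of all pairs of $u$ in this level relative to $R_Q$, and let $\phi(Q)$ be the final value of $f(R_Q)$.
Call $u$ \emph{heavy} if $G_u(P)>\lambda^3\rho\tau$.
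If (F2) holds and $\OPT(H)<\Delta$, subadditivity implies the event
$\mathcal E=\{\phi(P)\leq2\lambda^3\Delta\}$.
We count three kinds of users.

\noindent\textbf{Heavy users}:
There are none if the panel has rate one, so assume that its rate is $k\lambda^3/n_\ell$.
Let $\mathcal E_u$ be the event that $G_u(P\setminus\{u\})>\lambda^3\rho\tau$ and $\phi(P\setminus\{u\})\leq2\lambda^3\Delta$.
It is independent of whether $u\in P$, and it holds whenever $u$ is heavy and $\mathcal E$ holds.
If $\mathcal E_z$ holds for some $z\in P$, Lemma~\ref{lm:packing} gives
\[
\sum_{u\in P\setminus\{z\}}G_u(P\setminus\{u\})\leq\phi(P\setminus\{z\})\leq2k\lambda^3\rho\tau .
\]
Thus $\mathcal E_u$ never holds for more than $2k+1$ members of $P$.
Dividing by the rate of the panel gives $\sum_u\Pr[\mathcal E_u]\leq3n_\ell/\lambda^3$.

\noindent\textbf{Overflows}:
A target is marked with probability at most $2j/a$.
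By (F1), the lists of a class have expected total length at most $4\lambda jn_\ell$.
So at most $4n_\ell/\lambda^4$ of them overflow in expectation.

\noindent\textbf{Other users whose probes fire}:
Fix $P$, a class, and a user $u$ who is not heavy.
For a sparse guess her counters stay below $\theta$.
For a dense guess, draw $1+1/\varepsilon$ independent copies of the blue marks, called colors.
Color $0$ serves as blue.
The union of the other colors has the distribution of the red marks and serves as red.
Let $E_c$ consist of the pairs of $u$ in this class whose block has color $c$ for $u$ on arrival.
Let $R_c(t)$ be the union of $R_P(t)$ and the blocks that have some other color for $u$ at position $t$.
Lemma~\ref{lm:packing} gives $\sum_c\load(E_c,R_c)\leq G_u(P)$.
By symmetry, $\E[\load(E_0,R_0)]\leq\varepsilon\lambda^3\rho\tau=\theta/\lambda^4$.
Hence some probe of $u$ in this class fires with probability at most $\lambda^{-4}$.

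There are at most $\lambda$ classes.
The number of promoted users, multiplied by the indicator of $\mathcal E$, therefore has expectation at most $8n_\ell/\lambda^3$.
Markov's inequality completes the proof.
\end{proof}

Now take the guess of Lemma~\ref{lm:witness}.
For $o\in O$ and $v\in B_o$, call the first occurrence of $(o,v)$ in the whole stream a \emph{witness}.
For level $\ell$, let $R^*$ be the union of the final contents of the following sets: $R_P$, all top blocks, all blocks with a red mark, and, for each $o\in O$ and each class, the blocks of the first $\lfloor\lambda^5j\rfloor$ distinct red targets of $o$ in that class.
This set does not depend on the blue marks or probes of the level.
A witness $(o,v)$ is \emph{useful} at the level if $w_{R^*}(v)\geq2\tau$.

\begin{lemma}
\label{lm:detect}
Let $o\in O$ and fix a non-top class of level $\ell$.
Almost certainly, if $o$ has $b$ useful witnesses in this class, she is promoted no later than at the $b$-th of them.
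\end{lemma}
\begin{proof}
Suppose first that the guess is dense and $b\geq4\lambda^6a$.
The first $b$ witnesses of $o$ in the class, useful or not, do not depend on the marks.
In expectation at least $\frac b2\min\{1,j/a\}\geq2\lambda^6j$ of their targets are red.
So the list almost certainly overflows by then.

In all other cases we have $y\geq\lambda^{10}\varepsilon\rho$.
For a sparse guess, $y/(\varepsilon\rho)=g$.
For a dense guess, $M=n/a<4\lambda^6n/b<4\lambda^4k\alpha j$, and so
\[
\frac{y}{\varepsilon\rho}=\frac{gk\alpha}{\lambda^2M}>\frac{g}{4\lambda^6j}\geq\frac{\lambda^{12}}4 .
\]
Condition on the panel, the labels and the red marks.
This fixes the first $b$ useful witnesses.
If $o$ has more than $\lambda^5j$ red targets by the last of them, we are done.
Otherwise $R_o(t)\subseteq R^*$ up to that position.

We claim that almost certainly at least $y$ of these witnesses are watched.
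This is clear for a sparse guess.
For a dense guess, call a block \emph{large} if it contains at least $2\lceil y\rceil$ of them.

\noindent\textbf{Case 1}: Large blocks contain at least $b/2$ of them.
Then at least $b/4$ are followed by $\lceil y\rceil$ others in the same block.
One blue mark on these targets suffices.
There is none with probability at most $e^{-\varepsilon jb/(4a)}\leq e^{-\lambda^2/4}$.

\noindent\textbf{Case 2}: The other blocks contain at least $b/2$ of them.
Each such block contains at most $4y$, and it independently has a blue mark with probability at least $\varepsilon k\alpha/(2M)$.
The number of witnesses in marked blocks has mean at least $\lambda^2y/4$, and a Chernoff bound applies.

Put $x=\lceil\lambda^8\varepsilon\rho\rceil\leq2\lambda^8\varepsilon\rho$.
By the claim, there are $\lfloor y/x\rfloor$ disjoint intervals that each contain $x$ watched useful witnesses.
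Take one of them, with target set $X$, and partition it into at most $\lambda$ dyadic intervals.
Suppose that no probe on these dyadic intervals would fire if opened, and let $Y$ be the union of the sets these probes would store.
Then $f(Y\mid R^*)<\lambda\theta$, and $f(v\mid R^*\cup Y)<\tau$ for all $v\in X$.
By~\eqref{eq:weights},
\[
2\tau x\leq f(X\mid R^*)<\lambda\theta+\tau x\leq2\tau x,
\]
a contradiction.
Hence at least $\lfloor y/x\rfloor$ different probes would fire.
As $\pi\lfloor y/x\rfloor\geq\lambda^2/4$, one of them is almost certainly opened.
\end{proof}

\begin{lemma}
\label{lm:memory}
With probability $1-O(1/\lambda)$, a copy uses
$\tO(ns+n^2/(sk\kappa^2\alpha^3))$ bits.
\end{lemma}
\begin{proof}
The samples, marks, labels and panel targets, with their pairs in $H$, take $\tO(n)$ bits.
By (F1), the users of $F$ have at most $\lambda^2n$ distinct fresh pairs in expectation, and we apply Markov's inequality.
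Every sample has rate at most $\lambda^3p$, so almost certainly $\tO(pn)$ users are monitored.
Their lists take $\tO(pnj)=\tO(ns)$ bits.

In each test, a user has at most $\lambda\pi$ open probes in expectation, and each holds $\tO(\varepsilon\rho)$ targets.
For a sparse guess, $\pi\varepsilon\rho=\tO(b/g^2)$.
For a dense guess, either $\varepsilon\rho\leq2$, or $\varepsilon\leq2\lambda^2a/(bj)$ and
\[
\pi\varepsilon\rho\leq\frac{\lambda^{12}\varepsilon\rho^2M}{k\alpha b}\leq\frac{2\lambda^{14}aM}{k\alpha jg^2}.
\]
In all cases $\pi\varepsilon\rho=\tO(1+n/(k\alpha jg^2))$.
Almost certainly, the number of open probes of a test is always $O(\lambda)$ plus a constant times its mean, and no probe holds more than $n$ targets.
Apart from $\tO(n)$, the probes therefore take
\[
\tO\Big(\frac{pn^2}{k\alpha jg^2}\Big)=\tO\Big(\frac{n^2}{sk^3\alpha^3}\cdot\frac{m^2}{\min\{m,\alpha\}^2}\Big)
\]
bits. Finally, $m/\min\{m,\alpha\}\leq k/\kappa$.
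\end{proof}

\begin{theorem}
\label{thm:oracle}
On an append-only stream, the probe oracle uses $\tO(ns+n^2/(sk\kappa^2\alpha^3))$ bits and polynomial time.
It returns at most $k$ users $S$ and an integer $\Lambda\leq f(I(S))$, and almost certainly $\Lambda\geq\OPT/(2\alpha\lambda^{22})$.
\end{theorem}
\begin{proof}
We show that for the guess of Lemma~\ref{lm:witness}, $\OPT(H)\geq\Delta$ with probability $1-O(1/\lambda)$.
If $\rho<1$, then $\min\{k,m\beta\}$ targets from the sets $B_o$ have value at least $4\min\{k\tau,D\}\geq\Delta$, and $H$ contains a pair for each of them.

Let $\rho\geq1$ and suppose that $\OPT(H)<\Delta$.
Outside an event of probability $O(\lambda^{-2})$, all levels are small by Lemma~\ref{lm:few}, and (F2) and Lemma~\ref{lm:detect} hold throughout.
At each level, $R^*$ is then covered by the pairs in $H$ of at most
\[
2k\lambda^3+\lambda k\alpha+\lambda(\lambda^2k\alpha+m\lambda^5j)\leq2\lambda^6k\alpha
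\]
users.
Thus $f(R^*)\leq3\lambda^6\alpha\Delta=3D/\lambda^{14}$.
By~\eqref{eq:weights}, at most $2m\beta/\lambda^{14}$ witnesses are not useful at this level.
These include all witnesses of the top class, whose targets lie in $R^*$.

A useful witness that is not fresh is also received by the next level, unless it is among the first $b$ useful witnesses of its source in its class.
There are at most $\lambda/10$ levels, each with at most $\lambda/10$ classes, so there are at most $m\beta/100$ such exceptions.
Level $L$ has only the top class.
It follows that at least $m\beta/2$ witnesses are fresh at some level.
Hence at least $m/3$ users of $O$ each have at least $\beta/4$ such witnesses.

These users are determined independently of $F$, and either $p=1$ or $pm\geq\lambda$.
Almost certainly $F$ contains at least $pm/6$ of them.
By~\eqref{eq:weights}, $\OPT(H)\geq pD/6\geq D/(6\alpha)>\Delta$, a contradiction.

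We run $\lambda$ independent copies of every guess and abort any copy that exceeds the bound of Lemma~\ref{lm:memory}.
We return the best greedy solution, with $\Lambda$ its value on the stored pairs.
Almost certainly $\Lambda\geq\Delta/2\geq\OPT/(2\alpha\lambda^{22})$.
\end{proof}

\subsection{Handling Sliding Windows}
\label{subsec:window}

The oracle fits into the Sparse Influential Checkpoints of~\cite{WFLT}.
We include the short argument because our oracle is randomized.

\begin{theorem}
\label{thm:upper}
For all $k$, $\alpha\geq1$ and $s\in[1,\alpha/\kappa]$, SIM has a $6\alpha\lambda^{22}$-approximation with polynomial time per action and memory
\[
\tO\Big(ns+\frac{n^2}{sk\kappa^2\alpha^3}\Big).
\]
\end{theorem}
\begin{proof}
Start an oracle at every action and drop it when that action expires.
Let $\Lambda[x,t]$ be the best value found up to action $t$ by the oracle started at $x$.
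While three consecutive oracles $x<x'<x''$ satisfy $\Lambda[x,t]\leq2\Lambda[x'',t]$, delete $x'$.
This leaves $O(1+\log\Phi)$ oracles.
Answer with the best solution of the oldest one, $x_1$.

Put $\gamma=2\alpha\lambda^{22}$.
Almost certainly, Theorem~\ref{thm:oracle} holds for all intervals of at most $N$ actions among the last $2N$.
If $x_1$ is the start $t_0$ of the window, we are done.
Otherwise consider the last deletion of an oracle in $[t_0,x_1)$, say at time $t'$.
Its neighbors were some $x_0<t_0$ and $x_1$.
By monotonicity and subadditivity of the optimum,
\begin{align*}
\OPT_t&\leq\OPT[x_0,t']+\OPT[x_1,t]\\
&\leq2\gamma\Lambda[x_1,t']+\gamma\Lambda[x_1,t]\leq3\gamma\Lambda[x_1,t],
\end{align*}
as required.
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

In our hard stream, the influence set of a user spells out a word.
Codewords of a fixed random code have small value, and uniformly random words have large value.
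We construct the function in Section~\ref{subsec:function}.
Section~\ref{subsec:single} shows that recognizing one random word costs much information, and Section~\ref{subsec:sum} adds this cost over all users.

\subsection{The Influence Function}
\label{subsec:function}

Let $T\geq192$ be a power of two and let $h\geq T$ be sufficiently large.
Put $q=2T^2$, $r=16h\log_2q$ and $\delta=q^{-h/2}$.
A \emph{word} $W=(W_1,\ldots,W_T)$ consists of $T$ segments in $[q]^h$.
It defines a set of $Th$ elements of $V=[T]\times[h]\times[q]$, one for each letter.
\emph{Erasing} a word removes each letter independently with probability $1/2$.
A \emph{small program} reads the segments in order, has $2^{h+1}$ states and arbitrary deterministic transitions at each step, and finally accepts or rejects.

\begin{lemma}
\label{lm:code}
There is a list $\mathcal C$ of $q^{4h}$ words such that:
\begin{enumerate}[noitemsep,leftmargin=*]
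\item for every sublist $J$ with $|J|\leq2T$, the union $A(J)$ of its sets has size at least $(Th-r/2)|J|$;
\item for every small program, the acceptance probabilities on a uniform word and on a uniform member of $\mathcal C$ differ by at most $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the words independently.
When the words of $J$ are revealed in turn, each letter repeats an earlier element with probability at most $2T/q$.
The number of repetitions is dominated by a binomial variable of mean $h|J|$.
It reaches $r|J|/2$ with probability at most $2^{-r|J|/2}=q^{-8h|J|}$, and there are at most $q^{4h|J|}$ sublists of this size.
For the second property, there are at most $2^{q^{2h}}$ small programs.
By Hoeffding's inequality, each fails with probability at most $2\exp(-2q^{3h})$.
\end{proof}

The next construction is due to Balcan and Harvey~\cite{BH}. We prove the properties that we need.

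\begin{lemma}
\label{lm:matroid}
There is a matroid rank function $f_0\leq Th$ on $V$ such that every codeword has value at most $r$, and an erased uniform word has value at least $Th/3$ with probability at least $0.999$.
\end{lemma}
\begin{proof}
Let $\psi(J,X)=|A(J)\cup X|-(Th-r)|J|$ and
\[
f_0(X)=\min\Big\{Th,\ \min_{|J|\leq T}\psi(J,X)\Big\}.
\]
For $|J|\leq2T$, Lemma~\ref{lm:code} gives
\begin{equation}
\label{eq:psi}
\psi(J,X)\geq r|J|/2+|X\setminus A(J)|.
\end{equation}
So $f_0$ is monotone and integral, with $0\leq f_0(X)\leq|X|$.

We check submodularity on sets $X$ and $X'$.
If one of them has value $Th$, it follows from monotonicity.
Otherwise let $J$ and $J'$ attain the minima.
Since $\psi$ is a coverage function plus an additive function,
\[
f_0(X)+f_0(X')\geq\psi(J\cup J',X\cup X')+\psi(J\cap J',X\cap X').
\]
The last term is at least $f_0(X\cap X')$.
The term before it is at least $f_0(X\cup X')$: by definition if $|J\cup J'|\leq T$, and otherwise because~\eqref{eq:psi} bounds it below by $rT/2\geq Th$.

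Taking $|J|=1$ shows that codewords have value at most $r$.
Let $X$ be an erased uniform word.
For nonempty $J$, the size of $X\cap A(J)$ is dominated by a binomial variable of mean at most $h|J|$.
By the union bound of Lemma~\ref{lm:code} and a Chernoff bound, with probability $0.999$ we have $|X|\geq Th/3$ and $|X\cap A(J)|\leq r|J|/2$ whenever $|J|\leq T$.
Then~\eqref{eq:psi} gives $f_0(X)=|X|$.
\end{proof}

\subsection{The Cost of One User}
\label{subsec:single}

The segments of a codeword are dependent, which obstructs a direct sum over users.
Erasures remove this obstacle.
They are independent across segments, and a message cannot describe the letters without also describing the erasures.
We write $\MI$ for mutual information.

\begin{lemma}
\label{lm:erasure}
Let $Z$ be uniform in $[q]^h$, let $E$ be its erasure pattern, and let $\Pi$ be a randomized function of the erased segment. Then
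$\MI(\Pi;Z)\leq O(\log q)\,\MI(\Pi;E\mid Z)$.
\end{lemma}
\begin{proof}
First let $h=1$.
Let $P_\bot$ be the law of $\Pi$ when the letter is erased, $P_z$ its law given $Z=z$, and $Q$ its unconditional law.
We use the Hellinger metric $d$, given by $d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2\leq\KL(P\|Q)$.
The erased case alone gives
\[
\MI(\Pi;E\mid Z)\geq\tfrac12\E_z\KL(P_\bot\|P_z)\geq\tfrac12\E_zd^2(P_\bot,P_z).
\]
We have $P_z\leq qQ$, and $x\ln x-x+1\leq O(\log q)(\sqrt x-1)^2$ on $[0,q]$.
Hence $\MI(\Pi;Z)\leq O(\log q)\E_zd^2(P_z,Q)$.
By convexity and the triangle inequality,
\[
\E_zd^2(P_z,Q)\leq\E_{z,z'}d^2(P_z,P_{z'})\leq4\E_zd^2(P_\bot,P_z).
\]
This proves the case $h=1$.
In general, apply it to each term of $\MI(\Pi;Z)=\sum_i\MI(\Pi;Z_i\mid Z_{<i})$.
Since $Z,E_1,\ldots,E_h$ are independent,
$\sum_i\MI(\Pi;E_i\mid Z_{\leq i})\leq\MI(\Pi;E\mid Z)$.
\end{proof}

Consider $T$ players with private coins.
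Player $i$ sees the erased segment $W_i$ and the earlier messages, and sends one message.
The transcript $\Pi$ is then accepted or rejected.
The subscripts $\mathcal U$ and $\mathcal C$ indicate that $W$ is a uniform word or a uniform codeword.

\begin{lemma}
\label{lm:single}
Let $E$ be the erasure pattern of $W$ and let $\eta=\MI_{\mathcal C}(\Pi;E\mid W)$. Then
\[
\Pr\nolimits_{\mathcal U}[\mathrm{accept}]\leq\Pr\nolimits_{\mathcal C}[\mathrm{accept}]+O\Big(\frac{\eta\log q+T}{h}\Big).
\]
\end{lemma}
\begin{proof}
Fix earlier messages $\sigma$ and a segment $z$.
Let $P_{\sigma,z}$ be the law of the next message, averaged over the erasures, and let $Q_\sigma$ be its average over uniform $z$.
Let $c(\sigma,z)\in[0,h]$ be the mutual information between this message and the erasure pattern of the segment.
Put $c_i=c(\Pi_{<i},W_i)$.
The chain rule gives $\eta=\sum_i\E_{\mathcal C}[c_i]$.

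Harsha et al.~\cite{HJMR} prove the following.
With shared randomness and a commonly known law $Q$, a sender who knows $P$ can convey an exact sample of $P$ by a prefix-free message of expected length $O(\KL(P\|Q)+1)$.
Let player $i$ receive the whole segment $W_i$ and convey a sample of $P_{\sigma,W_i}$ relative to $Q_\sigma$, using fresh randomness.
This preserves the joint law of $(W,\Pi)$.
Let $\chi_i$ indicate that at most $h$ bits were sent before player $i$.

For fixed randomness, a small program can hold the bits sent so far, or the fact that there are more than $h$.
So it can test whether $\chi_ic_i$ exceeds any given threshold.
Integrating Lemma~\ref{lm:code} over thresholds gives
$\E_{\mathcal U}[\chi_ic_i]\leq\E_{\mathcal C}[c_i]+h\delta$.

Under $\mathcal U$, the segment $W_i$ is independent of the past.
By Lemma~\ref{lm:erasure}, the expected number of bits sent by the players with $\chi_i=1$ is at most
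\[
O(T)+O(\log q)\sum_i\E_{\mathcal U}[\chi_ic_i]=O(T+\eta\log q).
\]
By Markov's inequality, more than $h$ bits are sent with probability $O((T+\eta\log q)/h)$.
A small program can also test whether at most $h$ bits are sent and the transcript is accepted.
Under $\mathcal U$, this event has probability at most $\Pr_{\mathcal C}[\mathrm{accept}]+\delta$.
\end{proof}

\subsection{The Cost of All Users}
\label{subsec:sum}

\begin{theorem}
\label{thm:lower}
There is a constant $C$ with the following property.
Let $\alpha\geq1$, $n\geq Ck\kappa\alpha^4\log^4(2\alpha)$ and $N\geq n^2$.
Then there is a matroid rank function $f$ for which every $\alpha$-approximation for SIM uses
\[
\Omega\Big(\frac{n^2}{k\kappa\alpha^4\log^5(2\alpha)}\Big)
\]
bits, even if it knows $f$ and has unlimited time and free random bits.
\end{theorem}
\begin{proof}
Choose $T=O(\alpha\log2\alpha)$ with $T\geq192\alpha\log_2q$, so that $Th\geq12\alpha r$.
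Let $h=\lfloor n/(2kTq)\rfloor$.
By the choice of $C$, the ratios $h/(\kappa T)$ and $n/(k\kappa)$ exceed any desired constant.

The audience consists of $k$ disjoint copies of $V$.
The function $f$ is the sum of $f_0$ over these copies and ignores all other users.
There are $n'=k\lfloor n/(2k)\rfloor$ \emph{candidates}, divided equally among the copies.
Each candidate $u$ is independently \emph{planted} with probability $10k/n'\leq1/2$.
She receives a uniform word if she is planted and a uniform codeword otherwise.
Her word is erased with an independent pattern $E_u$.

First, every candidate performs a root action.
Then $T$ rounds follow.
In round $i$, for each candidate $u$ and each surviving letter of her $i$-th segment, the corresponding member of her copy of $V$ replies to her root action.
For an erased letter, $u$ performs another root action instead.
The stream has a fixed length of at most $n^2$, so nothing expires.

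By Lemma~\ref{lm:matroid}, each copy has a planted candidate of value at least $Th/3$ with probability at least $0.998$.
Thus $\OPT\geq kTh/6$ with probability at least $0.99$.
A planted candidate has value at most $Th$, and every other user has value at most $r\leq Th/(12\alpha)$.
An $\alpha$-approximate answer $S$ must then contain at least $\max\{1,k/(12\alpha)\}\geq k/(12\kappa)$ planted candidates.
Fix the random bits of the algorithm so that it succeeds with probability at least $2/3$ on this distribution.
The expected number of planted candidates in $S$ is at least $k/(20\kappa)$, that is,
\begin{equation}
\label{eq:found}
\sum_u\Pr[u\in S\mid u\text{ planted}]\geq\frac{n'}{200\kappa}.
\end{equation}

Suppose that the algorithm uses $\mathsf M$ bits.
Let $\Pi$ list its states after the $T$ rounds, and let $\mathbf W$ list all words and which candidates are planted.
The patterns $E_u$ are independent given $\mathbf W$, so $\sum_u\MI(\Pi;E_u\mid\mathbf W)\leq T\mathsf M$.
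Hence the numbers $\eta_u=\MI(\Pi;E_u\mid\mathbf W,\ u\text{ not planted})$ sum to at most $2T\mathsf M$.

Fix $u$ and the entries of $\mathbf W$ for all other candidates.
The algorithm is now a protocol as in Lemma~\ref{lm:single}.
Player $i$ simulates round $i$, drawing the erasures of the other candidates with private coins, and the transcript is accepted if $u\in S$.
Apply the lemma, average over the fixed entries, and sum over $u$.
Since $\sum_u\Pr[u\in S\mid u\text{ not planted}]\leq2k$, inequality~\eqref{eq:found} gives
\[
\frac{n'}{200\kappa}\leq2k+O\Big(\frac{n'T}{h}\Big)+O\Big(\frac{T\mathsf M\log q}{h}\Big).
\]
The first two terms on the right sum to at most half of the left side.
Therefore $\mathsf M=\Omega(nh/(\kappa T\log q))$, and $h=\Theta(n/(kT^3))$ completes the proof.
\end{proof}

For constant $\alpha$ the bound is $\Omega(n^2/k)$.
Storing the latest time of every pair takes $O(n^2\log N)$ bits.
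So for constant $k$, the decision in~\cite{WFLT} to keep all influence sets is optimal up to logarithmic factors.

\section{The Resulting Trade-off}
\label{sec:tradeoff}

\begin{theorem}
\label{thm:main}
Let $n^2\leq N\leq n^{O(1)}$ and $n\leq\Phi\leq n^{O(1)}$, and let $n$ be large.
In the worst case over influence functions:
\begin{enumerate}[noitemsep,leftmargin=*]
\item If $\log^{23}n\leq\alpha\leq(n/k)^{1/5}/\log n$, the optimal memory of an $\alpha$-approximation for SIM is $\widetilde\Theta(n^2/(k\kappa\alpha^4))$.
\item If $k\geq n^{1/6}$, the best factor achievable with $\tO(n)$ bits is $\widetilde\Theta((n/k)^{1/5})$.
\item If $k<n^{1/6}$, this factor is $\widetilde\Omega(n^{1/4}/\sqrt k)$ and $\tO(n^{1/3}/k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
All lower bounds follow from Theorem~\ref{thm:lower}.
For the first upper bound, apply Theorem~\ref{thm:upper} with $\alpha/(6\lambda^{22})$ in place of $\alpha$ and the largest admissible $s$.
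The memory is $\tO(n\alpha/\kappa+n^2/(k\kappa\alpha^4))$, and the second term dominates because $k\alpha^5\leq n$.
For the other two, take $s=1$ with $\alpha=(n/k)^{1/5}\leq k$ and with $\alpha=n^{1/3}/k>k$, respectively.
\end{proof}

\section{Conclusion}

We studied the memory that SIM needs when the influence function is an arbitrary monotone submodular function.
Unlike the cardinality function, such a function can force a constant approximation to use $\Omega(n^2/k)$ bits.
For factors up to about $(n/k)^{1/5}$, the probe oracle and the lower bound agree in their dependence on $n$, $k$ and $\alpha$, up to logarithmic factors.
We did not settle the range where $k<n^{1/6}$ and $\alpha>(n/k)^{1/5}$, in which the lists dominate the memory of the oracle.
In particular, the best factor for one seed in near-linear memory remains between $n^{1/4}$ and $n^{1/3}$.

\end{document}
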